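\documentclass[10pt,reqno]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\def\O{\Omega}
\def\cT{\mathcal{T}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\err}{err}

\begin{document}
\title{Rough Optimal Controls and Crouzeix--Raviart Error Estimates for Dirichlet Boundary Control of Carreau-Type Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This article treats Dirichlet boundary control on a convex polygon, with $L_2$ control cost and without control constraints. The state equation is quasilinear and uniformly elliptic. As in the Carreau law, its flux is the identity plus a $q$-H\"older term that behaves like $\kappa|\xi|^{q-1}\xi$ at infinity, where $0<q<1$ and $\kappa\neq0$. Put $s=(1-q)/(2-q)$. We prove that every optimal control lies in $B^s_{2,\infty}$, and that it lies in $H^s$ on a boundary segment only if it vanishes there, however smooth the data and however small $\kappa$. If zero is not optimal, piecewise polynomial controls of fixed degree on quasi-uniform meshes cannot converge faster than $h^s$. For Crouzeix--Raviart states and piecewise constant controls we prove the matching upper bound when $q>2-\sqrt2$, and every order below $(2-q)/(6-2q)$ otherwise. The upper bounds concern an error measure that combines $L_2$ distance with excess cost. For the Laplace equation this measure is equivalent to the usual control error.
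\end{abstract}

\section{Introduction}
Let $\O\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$ and sides $\Gamma_j$. Given $y_d\in L_2(\O)$ and $\alpha>0$, we minimize
\begin{equation}\label{cost}
J(y,u):=\frac12\int_\O|y-y_d|^2\,dx+\frac\alpha2\int_\Gamma|u|^2\,ds
\end{equation}
over $u\in L_2(\Gamma)$, subject to
\begin{equation}\label{state}
-\dv A(\nabla y)=0\quad\text{in }\O,\qquad y=u\quad\text{on }\Gamma .
\end{equation}
Here $A(\xi)=\xi+b(\xi)$ with $b\in C^1(\mathbb R^2;\mathbb R^2)$ and $b(0)=0$. Throughout we assume that there are $\lambda,\Lambda,L>0$, $q\in(0,1)$ and $\kappa\ne0$ such that, for all $\xi,\zeta\in\mathbb R^2$,
\begin{gather}
DA(\xi)\zeta\cdot\zeta\ge\lambda|\zeta|^2,\qquad |DA(\xi)|\le\Lambda,\label{A1}\\
|b(\xi)-b(\zeta)|\le L|\xi-\zeta|^q,\label{A2}\\
t^{-q}b(t\xi)\to\kappa|\xi|^{q-1}\xi\quad\text{as }t\to\infty.\label{A3}
\end{gather}
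The model is $b(\xi)=\kappa(1+|\xi|^2)^{(q-1)/2}\xi$ with $\kappa>0$. This is the Carreau law for a shear-thinning fluid with positive viscosity at infinite shear rate.

To give \eqref{state} a meaning for $u\in L_2(\Gamma)$, we integrate the linear part of the flux by parts twice and the nonlinear part once. Let $X:=H^2(\O)\cap H^1_0(\O)$, and let $\rho$ be the distance to $\Gamma$. The \emph{state} $y_u$ is the function $y\in L_2(\O)$ with $\rho^{1/2}\nabla y\in L_2(\O)^2$ and
\begin{equation}\label{uw}
(y,\Delta\phi)-(b(\nabla y),\nabla\phi)=\langle u,\partial_n\phi\rangle\qquad\forall\,\phi\in X .
\end{equation}
Here $(\cdot,\cdot)$ and $\langle\cdot,\cdot\rangle$ are the $L_2$ products on $\O$ and $\Gamma$. We write $j(u):=J(y_u,u)$ and $\bar j:=\min j$.

For $b=0$, \eqref{uw} is the usual ultra weak formulation, and the numerical analysis is well developed \cite{CR,MRV,GY,AMPR,PV}. For smooth data on quasi-uniform meshes, the conforming linear method has every order below $\min\{1,\pi/\vartheta-\frac12\}$, where $\vartheta$ is the largest angle of $\O$ \cite{AMPR}. Boundary concentrated meshes double this order \cite{PW}. Chowdhury and Garg \cite{CG} and Chowdhury and Shallu \cite{CS} pair piecewise constant controls with Crouzeix--Raviart (CR) states through the edge means, and \cite{CS} states the order $\frac12-\epsilon$ under box constraints. We study their scheme, but do not use their estimates. Error estimates for quasilinear equations with distributed controls can be found, for instance, in \cite{CNR}. We know of none for Dirichlet controls in $L_2(\Gamma)$ when the flux is nonlinear in the gradient.

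The nonlinear problem behaves quite differently. Wolff \cite{Wolff} discovered that a periodic $p$-harmonic function in a half plane can have a limit at infinity different from its boundary mean; see also \cite{Lewis,LMW,ALV}. He used this to disprove the Fatou theorem for the $p$-Laplacian. In our setting, a boundary oscillation of amplitude $\mu$ and wavelength $\ell$ shifts the boundary value seen from the interior by about $\ell(\mu/\ell)^q$, while it costs about $\mu^2$. The two balance when $\mu=\ell^s$, where
\begin{equation}\label{s}
s:=\frac{1-q}{2-q}\in\Big(0,\frac12\Big),\qquad\text{so that}\qquad 1-q(1-s)=2s .
\end{equation}
We show that optimal controls do oscillate in this way, at all small scales.

The functional $j$ need not be convex, so we measure the error of a control $v$ by
\begin{equation}\label{err}
\err(v)^2:=\inf_{u\in L_2(\Gamma)}\Big\{\|v-u\|_{L_2(\Gamma)}^2+j(u)-\bar j\Big\}.
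\end{equation}
If $b=0$, strong convexity makes $\err(v)$ equivalent to $\|v-\bar u\|_{L_2(\Gamma)}$, where $\bar u$ is the optimal control. In general, $\err(v)\le\|v-\bar u\|_{L_2(\Gamma)}$ for every optimal $\bar u$, and $\err(v)^2\le j(v)-\bar j$. Our results, for quasi-uniform meshes of size $h$, are the following.
\begin{enumerate}
\item Every optimal control belongs to $B^s_{2,\infty}(\Gamma)$, and it vanishes on any segment on which it belongs to $H^s$. The state of a nonzero optimal control is not in $H^1(\O)$ (Theorems \ref{reg} and \ref{rough}).
\item If zero is not optimal, then $\err(v_h)\ge ch^s$ for small $h$ and every piecewise polynomial $v_h$ of a fixed degree (Theorem \ref{lower}).
\item If $q>2-\sqrt2$, every globally optimal control $\bar u_h$ of the CR scheme satisfies $\err(\bar u_h)\le Ch^s$, and the optimal value has error $O(h^{2s})$. For the other $q$ we obtain the orders $\beta/2$ and $\beta$, for any $\beta<(2-q)/(3-q)$ (Theorem \ref{main}).
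\end{enumerate}
Thus an arbitrarily weak Carreau term lowers the attainable order below $\frac12$, and higher polynomial degrees cannot improve on piecewise constants. We need no smallness of the nonlinearity, no angle condition and no second-order sufficient condition.

The main obstacle is that the linearized operator has rough coefficients. We have no Lipschitz bound for $u\mapsto y_u$ from $L_2(\Gamma)$ to $L_2(\O)$. Our substitute is Theorem \ref{corr}. It turns an approximate solution into an exact one by a correction that is free on the boundary and decays into the domain at any prescribed algebraic rate. Its proof carries the classical stream function argument for planar unique continuation \cite{BN,AM} over to CR functions.

Section 2 treats the continuous problem and Section 3 the discrete one. Section 4 contains the correction theorem. Section 5 determines the regularity of the optimal controls, and Section 6 proves the error bounds.

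\section{Continuous Problem}
We write $\|\cdot\|$ for the norm of $L_2(\O)$, $\|\cdot\|_D$ for that of $L_2(D\cap\O)$, and $|\cdot|_0$ for that of $L_2(\Gamma)$. Put $\O_t:=\{\rho<t\}$ and $\O^t:=\{\rho>t\}$. Constants hidden in $\lesssim$ may depend on $\O$, $A$, $\alpha$, $y_d$, the mesh regularity and fixed exponents. They never depend on $h$ or on the length scales $\ell$ and $t$. For $\psi\in H^1(\O)$ and $0<t\lesssim1$,
\begin{equation}\label{strip}
\|\psi\|_{\O_t}\lesssim t^{1/2}|\psi|_0+t\|\nabla\psi\|_{\O_t},\qquad
|\psi|_0\lesssim t^{-1/2}\|\psi\|+t^{1/2}\|\nabla\psi\| .
\end{equation}
For a positive weight $w$, H\"older's inequality gives
\begin{equation}\label{holder}
\big\|w^a|F|^q\big\|\le\|w^{a'}F\|^q\Big(\int_\O w^{2(a-qa')/(1-q)}\,dx\Big)^{(1-q)/2}.
\end{equation}
For $w=\rho$ the last factor is finite if $a+\frac12>q(a'+\frac12)$.

\subsection{Two Linear Solution Operators}
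Expand $v\in L_2(\Gamma)$ in a sine series on every side. Let $Q_kv$, $k\ge0$, collect the modes with index in $[2^k,2^{k+1})$, and set
\[
|v|_\nu^2:=\sum_k4^{k\nu}|Q_kv|_0^2,\qquad|\nu|\le\tfrac12 .
\]
For $|\nu|<\frac12$ this is a norm of $H^\nu(\Gamma)$, and $B^s_{2,\infty}(\Gamma)$ consists of the $v$ with $\sup_k2^{ks}|Q_kv|_0<\infty$. For $\nu=\frac12$ it is a norm of $\prod_jH^{1/2}_{00}(\Gamma_j)\subset H^{1/2}(\Gamma)$. The map $\partial_n$ is bounded from $X$ onto this product, and $\Delta:X\to L_2(\O)$ is an isomorphism \cite{Gr}.

The harmonic lifting $Sv$, defined by $(Sv,\Delta\phi)=\langle v,\partial_n\phi\rangle$ for $\phi\in X$, therefore satisfies
\begin{equation}\label{S}
\|Sv\|\lesssim|v|_{-1/2},\qquad \|\rho^{1/2-\nu}\nabla Sv\|\lesssim|v|_\nu\quad(|\nu|\le\tfrac12).
\end{equation}
In the second bound, $\nu=\frac12$ is the energy estimate, $\nu=-\frac12$ follows from the interior gradient estimate, and the other cases follow by interpolation.

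Define $GF\in L_2(\O)$ by $(GF,\Delta\phi)=(F,\nabla\phi)$ for $\phi\in X$. For $0\le a<\frac12$,
\begin{equation}\label{G}
\|\rho^a\nabla GF\|+\|\rho^{a-1}GF\|\lesssim\|\rho^aF\| .
\end{equation}
By density it is enough to check this for $F\in L_2(\O)^2$, when $GF\in H^1_0(\O)$. Put $\psi=\rho^aGF$ and test with $\rho^a\psi$ to get
\[
\|\nabla\psi\|^2-a^2\|\psi/\rho\|^2=-(F,\nabla(\rho^a\psi)).
\]
Hardy's inequality $\|\psi/\rho\|\le2\|\nabla\psi\|$ for convex domains \cite{MMP} now gives \eqref{G}.

\subsection{States and Optimal Controls}
Equation \eqref{uw} says that $y=Su+Gb(\nabla y)$. We fix once and for all
\[
s<\sigma<\min\{1-q,\tfrac12\}.
\]
By \eqref{A1} and difference quotients, every local weak solution of \eqref{state} satisfies
\begin{equation}\label{H2}
\|D^2y\|_{B(x,r)}\lesssim r^{-1}\|\nabla y\|_{B(x,2r)}\qquad\text{if }B(x,2r)\subset\O .
\end{equation}

\begin{lemma}\label{exist}
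Every $u\in L_2(\Gamma)$ has a unique state $y_u$, and
\begin{equation}\label{w}
\|\rho^{1/2-\sigma}\nabla(y_u-Su)\|+\|\rho^{-1/2-\sigma}(y_u-Su)\|\lesssim1+|u|_0 .
\end{equation}
If $u_n\rightharpoonup u$ in $L_2(\Gamma)$, then $y_{u_n}\to y_u$ in $L_2(\O)$.
\end{lemma}
\begin{proof}
Let $y$ be a state and $w=y-Su$. Since $1-\sigma>q$, the estimates \eqref{holder}--\eqref{G} show that the left side of \eqref{w} is finite and bounded by
\[
C\|\rho^{1/2}\nabla y\|^q\lesssim\big(|u|_0+\|\rho^{1/2-\sigma}\nabla w\|\big)^q .
\]
As $q<1$, \eqref{w} follows.

The difference $z$ of two states $y_1,y_2$ of the same control equals $G(b(\nabla y_1)-b(\nabla y_2))$. By \eqref{A2}, \eqref{holder} and \eqref{G}, if $\rho^{a'}\nabla z\in L_2$, then $\rho^a\nabla z\in L_2$ for every $a\in[0,\frac12)$ with $a+\frac12>q(a'+\frac12)$. Finitely many steps give $z\in H^1_0(\O)$. Then $A(\nabla y_1)-A(\nabla y_2)$ is a divergence-free $L_2$ field, and testing with $z$ gives $z=0$.

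Suppose that $u_n\rightharpoonup u$ and that $u_n$ has a state $y_n$. By \eqref{w}, \eqref{H2} and the compactness of $S$, a subsequence of $y_n$ converges in $L_2(\O)$, and its gradients converge almost everywhere. The fields $\rho^{1/2-\sigma}b(\nabla y_n)$ are bounded in $L_2$, so the limit satisfies \eqref{uw}. This proves the last assertion. It also proves existence, because data in $H^{1/2}(\Gamma)$ have weak solutions by strong monotonicity.
\end{proof}

Integration by parts gives the following rule, which we use repeatedly. If $z\in H^1(\O)$ and the $L_2$ field $A(\nabla y_u+\nabla z)-A(\nabla y_u)$ is divergence-free, then $y_u+z$ is the state of $u+z|_\Gamma$.

\begin{theorem}\label{opt}
Every minimizing sequence for $j$ has a subsequence that converges in $L_2(\Gamma)$ to an optimal control.
\end{theorem}
\begin{proof}
A subsequence converges weakly, and its limit is optimal by Lemma \ref{exist}. The tracking terms converge, hence so do the norms of the controls.
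\end{proof}

Since $y_0=0$ and constants are states, zero is not optimal if, for example, $\int_\O y_d\,dx\neq0$.

\section{Discretization}
\subsection{Preliminaries}
Let $\cT_h$, $0<h\le1$, be shape regular and quasi-uniform triangulations of $\O$. We use the following notation.
\begin{itemize}
\item $V_h$ is the CR space of piecewise affine functions that are continuous at the edge midpoints $m_e$. The subspace $V_h^0$ consists of those that vanish at the boundary midpoints.
\item $\nabla_h$ is the piecewise gradient, and $I_{CR}:H^1(\O)\to V_h$ preserves edge means.
\item $U_h$ is the space of piecewise constants on the boundary edges, and $P_0$ is the $L_2(\Gamma)$ projection onto it.
\item For continuous $\chi$ and $v\in V_h$, the function $\chi\star v\in V_h$ has midpoint values $\chi(m_e)v(m_e)$.
\item $E_hv$ is the continuous piecewise affine function obtained by averaging $v$ at the vertices.
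\item $\eta(v)|_T$ is the maximum of $\big|\nabla v|_T-\nabla v|_{T'}\big|$ over the triangles $T'$ that touch $T$.
\end{itemize}
The following facts are standard \cite{CRa,BS}. The field $\nabla_hI_{CR}v$ is the elementwise mean of $\nabla v$. For $v\in V_h$ and $\tau\in H^1(\O)^2$,
\begin{gather}
\big|(\tau,\nabla_hv)+(\dv\tau,v)-\langle\tau\cdot n,P_0v\rangle\big|\lesssim h\sum_T\|\nabla\tau\|_T\|\nabla v\|_T,\label{cons}\\
|v-E_hv|+h|\nabla_h(v-E_hv)|\lesssim h\,\eta(v)\quad\text{pointwise}.\label{enrich}
\end{gather}
For $v\in V_h^0$ one may set the boundary values of $E_hv$ to zero, provided $\eta(v)$ in \eqref{enrich} is replaced by the maximum of $|\nabla_hv|$ over the neighbouring triangles. Through $E_h$, the inequalities \eqref{strip} and those of Poincar\'e and Hardy extend to $V_h$ at scales not smaller than $h$, with enlarged strips or discs. Also,
\[
\|\nabla(\chi\star v)\|_T\lesssim\|\chi\|_\infty\|\nabla v\|_T+\|\nabla\chi\|_{L_\infty(T)}\|v\|_T .
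\]

\subsection{Discrete Control Problem}
The discrete state of $u_h\in U_h$ is the function $y_h\in V_h$ with
\begin{equation}\label{dstate}
(A(\nabla_hy_h),\nabla_hv)=0\quad\forall\,v\in V_h^0,\qquad P_0(y_h|_\Gamma)=u_h .
\end{equation}
By \eqref{A1} it exists, is unique and depends continuously on $u_h$. Hence $j_h(u_h):=J(y_h,u_h)$ attains its minimum $\bar j_h$ on $U_h$. A \emph{discrete optimal control} $\bar u_h$ is a global minimizer of $j_h$, and $\bar y_h$ denotes its discrete state. We call $V\in V_h$ \emph{harmonic} if $(\nabla_hV,\nabla_hv)=0$ for all $v\in V_h^0$.

\begin{lemma}\label{basic}
Let $y_h$ be the discrete state of $u_h$. Then:
\begin{enumerate}
\item[(a)] $(A(\nabla_hy_h),\nabla v)=0$ for all $v\in H^1_0(\O)$;
\item[(b)] $\|y_h-Su_h-Gb(\nabla_hy_h)\|\lesssim h\|\nabla_hy_h\|$;
\item[(c)] $\|\nabla_hy_h\|_{B(x,r)}\lesssim r^{-1}\|y_h-c\|_{B(x,2r)}$ for $c\in\mathbb R$, $B(x,2r)\subset\O$ and $r\ge4h$;
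\item[(d)] $\|\nabla_hy_h\|\lesssim|v_1|_{1/2}+h^{-1/2}|v_2|_0$ whenever $u_h=P_0(v_1+v_2)$.
\end{enumerate}
The same holds for harmonic functions, with $b=0$.
\end{lemma}
\begin{proof}
For (a), test \eqref{dstate} with $I_{CR}v$. For (b), combine (a) and \eqref{cons} with $\tau=\nabla\phi$, $\phi\in X$.

For (c), test with $\zeta^2\star(y_h-c)$, where $\zeta$ is a cut-off function. On $T$ the gradient of this function is $\zeta_T^2\nabla y_h+O(r^{-1}\zeta_T\|y_h-c\|_{L_\infty(T)})$, with $\zeta_T=\max_T\zeta$. Young's inequality concludes.

By \eqref{A1}, $\|\nabla_hy_h\|\lesssim\|\nabla_hv\|$ for every $v\in V_h$ with the same boundary means. For (d), take for $v$ the sum of $I_{CR}Sv_1$ and the lifting of $P_0v_2$ that vanishes at all interior midpoints.
\end{proof}

To treat both problems together we allow $h=0$. In that case $V_h$, $V_h^0$, $U_h$, $\nabla_h$, $\chi\star v$ and $j_h$ mean $H^1(\O)$, $H^1_0(\O)$, $L_2(\Gamma)$, $\nabla$, $\chi v$ and $j$, and $P_0$ is the identity.

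\section{Auxiliary Results}
We begin with a CR version of the div-curl lemma of Murat and Tartar \cite{Mu}.

\begin{lemma}\label{divcurl}
Let $B$ be the unit disc. Let $D_n$ be similar copies of $\O$, carrying the corresponding copies of our meshes, with sizes $h_n\ge0$ tending to zero. Let $v_n\in V_{h_n}$ and $\tau_n\in L_2(D_n)^2$. Suppose that either $\overline B\subset D_n$ for all $n$ or $v_n\in V_{h_n}^0$ for all $n$, and extend all functions by zero. Assume that $v_n$, $\nabla_hv_n$ and $\tau_n$ are bounded in $L_2(B)$, and that
\begin{equation}\label{almostfree}
|(\tau_n,\nabla_hw)|\le o(1)\|\nabla_hw\|\qquad\text{for all $w\in V_{h_n}$ vanishing outside $B$.}
\end{equation}
Then, along a subsequence, $\nabla_hv_n\rightharpoonup\nabla v$ and $\tau_n\rightharpoonup\tau$ in $L_2(B)$, $\dv\tau=0$ in $B$, and $\tau_n\cdot\nabla_hv_n\to\tau\cdot\nabla v$ in $\mathcal D'(B)$.

Suppose in addition that $\tau_n=A_n(x,\nabla_hv_n)$, where the maps $A_n(x,\cdot)$ are uniformly strongly monotone and $A_n(\cdot,\nabla v)$ converges in $L_2(B)$. Then $\nabla_hv_n\to\nabla v$ in $L_{2,loc}(B)$.
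\end{lemma}
\begin{proof}
By \eqref{enrich} and Rellich's theorem we may assume that $v_n\to v$ in $L_{2,loc}(B)$. Estimate \eqref{cons} identifies the weak limit of $\nabla_hv_n$.

Let $\zeta\in C_c^\infty(B)$. The gradients of $\zeta\star1$ and $\zeta\star v_n$ differ from $\nabla\zeta$ and $\zeta\nabla_hv_n+v_n\nabla\zeta$ by $O(h_n)$ in $L_2(D_n)$. Using these two functions in \eqref{almostfree} gives $\dv\tau=0$ and
\[
\int\zeta\,\tau_n\cdot\nabla_hv_n\to-\int v\,\tau\cdot\nabla\zeta=\int\zeta\,\tau\cdot\nabla v .
\]
Under the additional assumption it follows that $\int\zeta(\tau_n-A_n(\cdot,\nabla v))\cdot(\nabla_hv_n-\nabla v)\to0$. Strong monotonicity gives the last assertion.
\end{proof}

Call a measurable matrix field $M$ \emph{elliptic} if $M\zeta\cdot\zeta\ge\lambda|\zeta|^2$ and $|M|\le\Lambda$. In part (a) below, the test functions are not required to vanish on $\Gamma$.

\begin{lemma}\label{local}
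For every $\epsilon>0$ there is $K\ge1$ with the following properties.
\begin{enumerate}
\item[(a)] Let $h\ge0$, let $M$ be elliptic, and let $\phi\in V_h^0$ satisfy $(M\nabla_h\phi,\nabla_hw)=(F,\nabla_hw)$ for all $w\in V_h$. Then, for $x\in\Gamma$ and $r>Kh$,
\[
\|\nabla_h\phi\|_{B(x,r)}\le\epsilon\|\nabla_h\phi\|_{B(x,4r)}+K\|F\|_{B(x,4r)} .
\]
\item[(b)] Let $y_h$ be a discrete state, let $B(x,4Kh)\subset\O$ and let $\xi\in\mathbb R^2$. Then
\[
\|\eta(y_h)\|_{B(x,Kh)}\le\epsilon\|\nabla_hy_h-\xi\|_{B(x,4Kh)} .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We show that each assertion holds for all large $K$. Otherwise there are counterexamples with $K=K_n\to\infty$.

(a) Map $B(x,2r)$ onto $B$ so that the domain lies in the upper half plane, and normalize $\|\nabla_h\phi_n\|_{2B}=1$. Then $h_n\to0$, $F_n\to0$ in $L_2(2B)$, and $\|\nabla_h\phi_n\|_{B/2}>\epsilon$. Poincar\'e's inequality bounds $\phi_n$ in $L_2(B)$, so Lemma \ref{divcurl} applies with $\tau_n=M_n\nabla_h\phi_n$. By ellipticity,
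\[
|\nabla_h\phi_n|^2+|\tau_n|^2\le C\,\tau_n\cdot\nabla_h\phi_n .
\]
By weak lower semicontinuity, the limits $\nabla\phi$ and $\tau$ satisfy the same inequality. Write $\tau=(\partial_2\psi,-\partial_1\psi)$. The inequality then says that $\phi+i\psi$ is quasiregular in $B$.

A planar quasiregular map is the composition of a homeomorphism with a holomorphic function \cite[Section 5.5]{AIM}. Ours is constant on the lower half disc, hence constant. Thus $\tau_n\cdot\nabla_h\phi_n\to0$ in $\mathcal D'(B)$, and $\|\nabla_h\phi_n\|_{B/2}\to0$. This is a contradiction.

(b) Map $B(x,2Kh)$ onto $B$, subtract an affine function with gradient $\xi$, and normalize. We obtain discrete solutions $v_n$, bounded in $L_2(B)$, with $\|\nabla_hv_n\|_{2B}=1$ and $\|\eta(v_n)\|_{B/2}>\epsilon$. Their fluxes have the form $A_n(\zeta)=(A(\xi_n+t_n\zeta)-A(\xi_n))/t_n$. These maps satisfy \eqref{A1} and vanish at zero, so a subsequence converges locally uniformly. By Lemma \ref{divcurl} and dominated convergence, $\nabla_hv_n$ converges in $L_{2,loc}(B)$. Approximating the limit by a continuous field gives $\|\eta(v_n)\|_{B/2}\to0$, again a contradiction.
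\end{proof}

For $\ell>0$ with $h\le\ell\lesssim1$, and for $a\ge1$, put
\[
\omega_\ell:=1+\rho/\ell,\qquad N_{a,\ell}(z):=\|\omega_\ell^a\nabla_hz\|+\ell^{-1}\|\omega_\ell^{a-1}z\| .
\]
By \eqref{strip},
\begin{equation}\label{Ntrace}
|z|_0\lesssim\ell^{1/2}N_{a,\ell}(z),\qquad\|z\|\le\ell\,N_{a,\ell}(z).
\end{equation}

\begin{theorem}\label{corr}
Let $a\ge1$, $\ell>0$ and $0\le h\le\ell\lesssim1$. Let $\Xi$ be a measurable vector field, and let $R$ be a linear functional with $|R(v)|\le\delta\|\omega_\ell^{-a}\nabla_hv\|$ on $V_h^0$. Then there is $z\in V_h$ such that
\begin{equation}\label{correq}
(A(\Xi+\nabla_hz)-A(\Xi),\nabla_hv)=-R(v)\quad\forall\,v\in V_h^0,\qquad N_{a,\ell}(z)\lesssim\delta .
\end{equation}
The constant is independent of $\Xi$. The same holds when $A$ is the identity.
\end{theorem}
\begin{proof}
Let $\phi$ and $F$ be as in Lemma \ref{local}(a). Cover $\O_t$ by discs $B(x,2t)$ whose centres form a maximal $t$-separated subset of $\Gamma$. For $t\ge K\ell$ this gives
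\[
\|\nabla_h\phi\|_{\O_t}^2\le C\epsilon^2\|\nabla_h\phi\|_{\O_{8t}}^2+CK^2\|F\|_{\O_{8t}}^2 ,
\]
with an absolute constant $C$. Choose $\epsilon$ with $C\epsilon^28^{2a}\le\frac12$. Multiply by $t^{-2a}$ and sum over $t=8^iK\ell$, $i\ge0$. After absorbing the first term on the right we obtain
\begin{equation}\label{apriori}
\|\omega_\ell^{-a}\nabla_h\phi\|\lesssim\|\omega_\ell^{-a}F\| .
\end{equation}

Let $h>0$. Denote by $Z_h$ the space of functions in $V_h$ with mean zero on a fixed interior disc, normed by $\|\omega_\ell^a\nabla_h\cdot\|$. Since $a>\frac12$, Hardy's inequality holds without boundary conditions, and it shows that this norm controls $N_{a,\ell}$ on $Z_h$.

For elliptic $M$ and $\phi\in V_h^0$, the functional $w\mapsto(M\nabla_hw,\nabla_h\phi)$ has a Riesz representation $(F,\nabla_hw)$, where $\|\omega_\ell^{-a}F\|$ is its norm on $Z_h$. So \eqref{apriori}, applied with $M^T$, is an inf-sup condition. It follows that the linear problem
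\[
(M\nabla_hz,\nabla_hv)=-R(v)\qquad\forall\,v\in V_h^0
\]
is solvable in $Z_h$, and that its solution of minimal norm has norm at most $C\delta$. The system matrix has full rank, so this solution depends continuously on it. Take $M=\int_0^1DA(\Xi+t\nabla_h\hat z)\,dt$ for $\hat z\in Z_h$. Brouwer's theorem gives a fixed point of $\hat z\mapsto z$, and this solves \eqref{correq}.

For $h=0$, write $R(v)=(F,\nabla v)$ with $\|\omega_\ell^aF\|\le\delta$, and solve the discrete problems with the functionals $(F,\nabla_h\cdot)$. Apply Lemma \ref{divcurl} on interior discs with $A_n(x,\zeta)=A(\Xi(x)+\zeta)-A(\Xi(x))+F(x)$. Along a subsequence the discrete gradients converge in $L_{2,loc}(\O)$, and the limit satisfies \eqref{correq}.
\end{proof}

\section{Regularity of the Optimal Control}
We first show that a nearly optimal control is nearly orthogonal to rapidly oscillating harmonic functions. Put $a_*:=2/q$.

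\begin{lemma}\label{test}
Let $\ell>0$ and $0\le h\le\ell\le1$. If $u\in U_h$ and $j_h(u)-\min j_h\le\ell^{2s}$, then every harmonic $V\in V_h$ satisfies
\begin{equation}\label{testineq}
|\langle u,V\rangle|\lesssim\ell^{s+1/2}\|\nabla_hV\|+\ell^{s-1/2}\|V\| .
\end{equation}
\end{lemma}
\begin{proof}
Let $y$ be the continuous or discrete state of $u$. Comparison with the zero control gives $|u|_0+\|y\|\lesssim1$.

\emph{Step 1.} We claim that, for harmonic $W$ and $\ell\le t\lesssim1$,
\begin{equation}\label{step1}
|\langle u,W\rangle|\lesssim t^{s+1/2}N_{a_*,t}(W).
\end{equation}
Normalize $N_{a_*,t}(W)=t^{s-1/2}$. Since $W$ is harmonic, the residual of $y+W$ is $R(v)=(F,\nabla_hv)$, with $F=b(\nabla_hy+\nabla_hW)-b(\nabla_hy)$. By \eqref{A2}, \eqref{holder} and \eqref{s},
\[
\|\omega_tF\|\lesssim t^{(1-q)/2}\,t^{q(s-1/2)}=t^{2s-1/2}.
\]
Theorem \ref{corr} gives $z$ such that $y+W+z$ is a state and $N_{1,t}(z)\lesssim t^{2s-1/2}$. By \eqref{Ntrace}, $|W|_0\lesssim t^s$, $|z|_0\lesssim t^{2s}$ and $\|W+z\|\lesssim t^{s+1/2}\lesssim t^{2s}$. Therefore
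\[
-\ell^{2s}\le j_h(u+P_0(W+z))-j_h(u)\le\alpha\langle u,W\rangle+Ct^{2s}.
\]
The same holds for $-W$, which proves \eqref{step1}.

\emph{Step 2.} We split $V$ into harmonic pieces that decay quickly. Let $t_i=2^iC_0\ell$, with $C_0$ a large constant, and let $\chi_i=\min\{1,(\rho/t_i-1)^+\}$. Caccioppoli's inequality (Lemma \ref{basic}(c) if $h>0$) gives $\|\nabla_h(\chi_i\star V)\|\lesssim t_i^{-1}\|V\|$.

The functional $R_i(v):=(\nabla_h(\chi_i\star V),\nabla_hv)$ vanishes on functions supported in $\O^{3t_i}$. Hence, for $v\in V_h^0$, \eqref{strip} gives
\[
|R_i(v)|=|R_i((1-\chi_{i+2})\star v)|\lesssim t_i^{-1}\|V\|\,\|\nabla_hv\|_{\O_{Ct_i}} .
\]
The linear case of Theorem \ref{corr} provides harmonic functions $W_i=\chi_i\star V+z_i$ with $N_{a_*,t_i}(z_i)\lesssim t_i^{-1}\|V\|$. We stop at the first $i$ with $\chi_i=0$, for which $W_i=0$.

The function $(\chi_i-\chi_{i+1})\star V$ is supported in $\O_{5t_i}$, and $(1-\chi_0)\star V$ is supported in $\O_{3t_0}$. So
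\[
N_{a_*,t_i}(W_i-W_{i+1})\lesssim t_i^{-1}\|V\|,\qquad N_{a_*,t_0}(V-W_0)\lesssim\|\nabla_hV\|+\ell^{-1}\|V\| .
\]
Apply \eqref{step1} to each piece and sum. Since $s<\frac12$, we have $\sum_it_i^{s-1/2}\lesssim\ell^{s-1/2}$, and \eqref{testineq} follows.
\end{proof}

For $h>0$ write $v^\flat:=\sum_{2^{-k}\ge h}Q_kv$ and $v^\sharp:=v-v^\flat$.

\begin{theorem}\label{reg}
Every optimal control $\bar u$ satisfies $|Q_k\bar u|_0\lesssim2^{-ks}$ for all $k$, so that $\bar u\in B^s_{2,\infty}(\Gamma)$. For $h>0$, both $u=\bar u$ and $u=\bar u_h$ satisfy
\begin{equation}\label{Rh}
|Q_ku|_0\lesssim2^{-ks}\quad(2^{-k}\ge h),\qquad|u^\sharp|_0\lesssim h^s .
\end{equation}
\end{theorem}
\begin{proof}
Use \eqref{testineq} with $\ell=2^{-k}$ and $V=SQ_k\bar u$. By \eqref{S}, $|Q_k\bar u|_0^2\lesssim\ell^s|Q_k\bar u|_0$. This proves the assertions about $\bar u$.

For $\bar u_h$, take either $g=Q_k\bar u_h$ with $\ell=2^{-k}\ge h$, or $g=\bar u_h^\sharp$ with $\ell=h$. Let $V\in V_h$ be harmonic with boundary means $P_0g$. Lemma \ref{basic}(d) gives $\|\nabla_hV\|\lesssim\ell^{-1/2}|g|_0$. By duality, $|g-P_0g|_{-1/2}\lesssim h^{1/2}|g|_0$, so Lemma \ref{basic}(b) and \eqref{S} give $\|V\|\lesssim\ell^{1/2}|g|_0$. Since $\langle\bar u_h,V\rangle=|g|_0^2$, \eqref{testineq} yields $|g|_0\lesssim\ell^s$.
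\end{proof}

From \eqref{Rh} and \eqref{S} we get
\begin{equation}\label{Rh2}
|u^\flat|_\nu\lesssim h^{s-\nu}\quad(s<\nu\le\tfrac12),\qquad\|Su^\sharp\|+\|\rho\nabla Su^\sharp\|\lesssim h^{s+1/2}.
\end{equation}

The next lemma is the source of all our lower bounds. If a state is too smooth at scale $\ell$, a Wolff-type oscillation lowers the cost by a multiple of $\ell^{2s}$.

\begin{lemma}\label{osc}
Choose coordinates with $\Gamma_1\subset\{x_2=0\}$ and $\O\subset\{x_2>0\}$. Let $I$ be a compact segment in the interior of $\Gamma_1$. Suppose that $\ell_n\to0$, that $u_n\to\bar u$ in $L_2(\Gamma)$, that $j(u_n)-\bar j=o(\ell_n^{2s})$, and that the states $y_n$ satisfy
\begin{equation}\label{smooth}
\int_{I\times(0,R\ell_n)}x_2|\nabla y_n|^2\,dx=o(\ell_n^{2s})\qquad\text{for every }R>0 .
\end{equation}
Then $\bar u=0$ almost everywhere on $I$.
\end{lemma}
\begin{proof}
We omit the index $n$ and identify $x$ with $x_1+ix_2$.

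\emph{Step 1: the profile.} For small real $\gamma$ let $\Theta(x)=e^{ix}+\frac\gamma2e^{2ix}$ and $\Phi=\operatorname{Re}\Theta$. With $\zeta=e^{ix}$ we have $|\nabla\Phi|=|\zeta||1+\gamma\zeta|$ and $\partial_2\Phi=-\operatorname{Re}(\zeta+\gamma\zeta^2)$. Expanding in $\gamma$ gives
\[
m:=\frac1{2\pi}\int_0^\infty\!\!\int_0^{2\pi}|\nabla\Phi|^{q-1}\partial_2\Phi\,dx_1\,dx_2=\frac{1-q}{2(1+q)}\,\gamma+O(\gamma^2).
\]
Fix $\gamma$ with $m\ne0$. For a polynomial $g$ with real coefficients and $\mu\in(0,1)$, define the harmonic function $V=\mu\ell^s\operatorname{Re}[g(x)\Theta(x/\ell)]$. In $\O$,
\begin{equation}\label{gradV}
\nabla V=\mu\ell^{s-1}\Big[g(x_1)(\nabla\Phi)(x/\ell)+O_g\big((\ell+x_2)e^{-x_2/\ell}\big)\Big].
\end{equation}
Since $\rho\le x_2$, we have $N_{a_*,\ell}(V)\le C_g\mu\ell^{s-1/2}$. The field $F=b(\nabla y+\nabla V)-b(\nabla y)$ satisfies $|F|\le L|\nabla V|^q$, and hence $\|\omega_\ell^{a_*}F\|\le C_g\ell^{2s-1/2}$.

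Theorem \ref{corr} gives $z$ such that $y+V+z$ is a state and $N_{a_*,\ell}(z)\le C_g\ell^{2s-1/2}$. By \eqref{Ntrace} we may assume that $\ell^{-2s}z|_\Gamma\rightharpoonup Z$ in $L_2(\Gamma)$. Lemma \ref{test} gives $|\langle u,V\rangle|\le C_g\mu\ell^{2s}$. Divide $j(u+V+z)-j(u)$ by $\ell^{2s}$ and pass to the limit. The tracking term contributes $O(\ell^{1/2-s})$, so
\begin{equation}\label{limit}
0\le\alpha\langle\bar u,Z\rangle+C_g\mu .
\end{equation}

\emph{Step 2: identification of $Z$.} Let $\phi\in C^2(\overline\O)$ vanish on $\Gamma$. Subtracting the equations \eqref{uw} for the two states gives
\[
\langle z,\partial_n\phi\rangle=(z,\Delta\phi)-(b(\nabla y+\nabla V+\nabla z)-b(\nabla y),\nabla\phi).
\]
Here $\|z\|=O(\ell^{2s+1/2})$. By H\"older's inequality,
\[
\int_\O|\nabla z|^q\,dx\lesssim\ell^{1-q/2}\|\omega_\ell^{a_*}\nabla z\|^q=O(\ell^{2s+sq}).
\]
Therefore $\langle Z,\partial_n\phi\rangle=-\lim\ell^{-2s}(F,\nabla\phi)$. On $\Gamma$ we have $\nabla\phi=n\,\partial_n\phi$, and $\partial_n\phi$ can be any smooth function vanishing near the corners. So \eqref{gradV} and $|F|\le L|\nabla V|^q$ imply
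\[
Z=0\ \text{ on }\Gamma\setminus\Gamma_1,\qquad|Z|\le C\mu^q|g|^q\ \text{ on }\Gamma_1,
\]
with $C$ independent of $g$ and $\mu$.

By \eqref{A2}, $|F-b(\nabla V)|\le2L\min\{|\nabla y|,|\nabla V|\}^q$. By \eqref{smooth} and H\"older's inequality, the integral of $|\nabla y|^q$ over $I\times(0,R\ell)$ is $o(\ell^{sq+1-q})=o(\ell^{2s})$. The integral of $|\nabla V|^q$ over $\{x_2>R\ell\}$ is at most $C_ge^{-qR}\ell^{2s}$. Thus we may replace $F$ by $b(\nabla V)$ when $\partial_n\phi$ is supported in $I$.

The convergence in \eqref{A3} is locally uniform, by \eqref{A2}. Using \eqref{gradV}, averaging over the period, and noting that $\partial_2\phi=-\partial_n\phi$ on $I$, we find
\[
Z=\kappa m\mu^q|g|^{q-1}g\qquad\text{on }I .
\]

\emph{Step 3.} Divide \eqref{limit} by $\mu^q$ and let $\mu\to0$. Since $q<1$,
\[
-\kappa m\int_I\bar u\,|g|^{q-1}g\,ds\le C\int_{\Gamma_1\setminus I}|\bar u||g|^q\,ds .
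\]
By uniform approximation this holds for every continuous $g$ on $\Gamma_1$. Taking $\pm g$ supported in $I$ shows that $\bar u=0$ on $I$.
\end{proof}

\begin{theorem}\label{rough}
Let $\bar u$ be an optimal control, and let $I$ be an open segment in a side of $\O$. If $\bar u|_I\in H^s(I)$, then $\bar u=0$ on $I$. In particular, if $\bar u\neq0$, then $\bar u\notin H^s(\Gamma)$ and $y_{\bar u}\notin H^1(\O)$.
\end{theorem}
\begin{proof}
Since $s<\frac12$, the function $v=\bar u\,1_I$ belongs to $H^s(\Gamma)$. By \eqref{S} and \eqref{w}, the function $Sv+(y_{\bar u}-S\bar u)$ has its gradient in $L_2(\O;\rho^{1-2s}dx)$. The remaining part $S(\bar u-v)$ of the state is smooth up to $I$, by odd reflection. So \eqref{smooth} holds on every compact subsegment of $I$, for $u_n=\bar u$ and any $\ell_n\to0$, and Lemma \ref{osc} applies. Finally, if $y_{\bar u}\in H^1(\O)$, then \eqref{uw} shows that $\bar u$ is its trace, and $\bar u\in H^{1/2}(\Gamma)$.
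\end{proof}

\section{Error Estimate for the Optimal Control}
We start with the lower bound, which applies to every method that produces piecewise polynomial controls.

\begin{theorem}\label{lower}
Suppose that zero is not an optimal control, and fix a polynomial degree. There are $c,h_0>0$ such that
\[
\err(v_h)\ge ch^s
\]
for all $h\le h_0$ and all piecewise polynomials $v_h$ of that degree on the boundary edges, continuous or not. In particular, $|\bar u-v_h|_0\ge ch^s$ for every optimal $\bar u$, and $j(v_h)-\bar j\ge c^2h^{2s}$.
\end{theorem}
\begin{proof}
Otherwise there are $h_n\to0$, positive $\epsilon_n\to0$, piecewise polynomials $v_n$ and controls $u_n$ with
\[
|u_n-v_n|_0^2+j(u_n)-\bar j\le\epsilon_n^2h_n^{2s}.
\]
By Theorem \ref{opt} we may assume that $u_n$ converges to an optimal control $\bar u\ne0$. We now omit the index $n$.

We claim that $|v|_\sigma\lesssim h^{s-\sigma}$. Fix $K\ge1$ and let $v'=\sum_{2^k\le K/h}Q_kv$. For large $n$, Lemma \ref{test} applies to $u$ at all scales $\ell\ge h/K$. As in Theorem \ref{reg}, it gives $|Q_ku|_0\lesssim2^{-ks}$ for $2^k\le K/h$. Hence $|v'|_\sigma\le C_Kh^{s-\sigma}$.

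Let $\Pi$ be the $L_2(\Gamma)$ projection onto the discontinuous piecewise polynomials. Since $\sigma<\frac12$, it is bounded on $H^\sigma(\Gamma)$, and $|\Pi w|_\sigma\lesssim h^{-\sigma}|w|_0$. Therefore
\[
|v|_\sigma\le|\Pi v'|_\sigma+|\Pi(v-v')|_\sigma\le C_Kh^{s-\sigma}+CK^{-\sigma}|v|_\sigma .
\]
A large $K$ proves the claim.

Put $\theta=\epsilon^{1/\sigma}$ and $\ell=\theta h$. Write $y_u=S(u-v)+Sv+(y_u-Su)$ and use \eqref{S} and \eqref{w}. For fixed $R\ge1$,
\[
\|\rho^{1/2}\nabla y_u\|_{\O_{R\ell}}\lesssim\epsilon h^s+(R\ell)^\sigma h^{s-\sigma}\lesssim R^\sigma\theta^{\sigma-s}\ell^s=o(\ell^s).
\]
Also $j(u)-\bar j\le\theta^{2(\sigma-s)}\ell^{2s}=o(\ell^{2s})$. Lemma \ref{osc}, applied on every side, gives $\bar u=0$. This is a contradiction.
\end{proof}

For the upper bound we pair each optimal state of one problem with a nearby state of the other. In the rest of this section $h>0$ and $\omega:=\omega_h$.

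\begin{lemma}\label{pair}
Let $1\le a<\frac32-s$. For every optimal control $u$ there is $u_h\in U_h$, and for every discrete optimal control $u_h$ there is $u\in L_2(\Gamma)$, such that the state $y$ of $u$ and the discrete state $y_h$ of $u_h$ satisfy
\begin{equation}\label{P}
\begin{gathered}
|u-u_h|_0+\|\rho^{1/2}\nabla y\|_{\O_h}\lesssim h^s,\qquad\|y-y_h\|\lesssim h^{s+1/2},\\
\|\nabla_hy_h\|+\|\omega^a\nabla_h(y-y_h)\|_{\O^h}\lesssim h^{s-1/2}.
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
\emph{From the continuous to the discrete problem.} Let $u$ be optimal, and split $y=Su^\flat+Su^\sharp+(y-Su)$. Use \eqref{S} with $\nu=\frac32-a>s$, together with \eqref{Rh2} and \eqref{w}. This gives
\[
\|\omega^{a-1}\nabla y\|_{\O^{h/2}}\lesssim h^{s-1/2},\qquad\|y-Su^\flat\|_{\O_{2h}}\lesssim h^{s+1/2},\qquad\|\rho^{1/2}\nabla y\|_{\O_h}\lesssim h^s .
\]
Summing \eqref{H2} over Whitney discs, we also get $h\|\omega^aD^2y\|_{\O^h}\lesssim h^{s-1/2}$.

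Let $\chi=\min\{1,(\rho/h-1)^+\}$ and define
\[
Y=\chi y+(1-\chi)Su^\flat,\qquad Y_h=I_{CR}Y,\qquad\tau=\chi A(\nabla y).
\]
The preceding bounds show that
\[
\|\nabla Y\|+\|\omega^a(\nabla_hY_h-\chi\nabla y)\|+\|\omega^a(A(\nabla_hY_h)-\tau)\|+h\|\omega^a\nabla\tau\|\lesssim h^{s-1/2}.
\]
The function $\dv\tau=\nabla\chi\cdot A(\nabla y)$ is supported in $\O_{2h}$ and has norm $O(h^{s-3/2})$. So \eqref{cons} and \eqref{strip} give
\[
|(A(\nabla_hY_h),\nabla_hv)|\lesssim h^{s-1/2}\|\omega^{-a}\nabla_hv\|\qquad\forall\,v\in V_h^0 .
\]
Theorem \ref{corr} yields a discrete state $y_h=Y_h+z$ with $N_{a,h}(z)\lesssim h^{s-1/2}$. Its control is $u_h=P_0(u^\flat+z)$. Now \eqref{P} follows from \eqref{Ntrace}, \eqref{Rh} and $|u^\flat-P_0u^\flat|_0\lesssim h^{1/2}|u^\flat|_{1/2}$.

\emph{From the discrete to the continuous problem.} Let $u_h$ be a discrete optimal control. Lemma \ref{basic}(d) and Theorem \ref{reg} give $\|\nabla_hy_h\|\lesssim h^{s-1/2}$. By Lemma \ref{basic}(b) and \eqref{Rh2}, the function $\tilde y=Su_h^\flat+Gb(\nabla_hy_h)$ satisfies $\|y_h-\tilde y\|\lesssim h^{s+1/2}$. Apply Lemma \ref{basic}(c) on Whitney discs, with $c$ the mean of $\tilde y$, and then use \eqref{S}, \eqref{G} and \eqref{Rh2}. We obtain
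\[
\|\omega^{a-1}\nabla_hy_h\|\lesssim h^{s-1/2}+h^{1-a}\|\rho^{a-1}\nabla\tilde y\|\lesssim h^{s-1/2}+\|\omega^{a-1}b(\nabla_hy_h)\| .
\]
Since $|b(\xi)|\le\epsilon|\xi|+C_\epsilon$ and $\|\omega^{a-1}\|\lesssim h^{1-a}\le h^{s-1/2}$, we conclude that
\begin{equation}\label{wyh}
\|\omega^{a-1}\nabla_hy_h\|\lesssim h^{s-1/2}.
\end{equation}

Put $\delta=\|\omega^a\eta(y_h)\|$. By Lemma \ref{basic}(a) and \eqref{enrich},
\[
|(A(\nabla E_hy_h),\nabla v)|\lesssim\delta\|\omega^{-a}\nabla v\|\qquad\forall\,v\in H^1_0(\O).
\]
The continuous case of Theorem \ref{corr}, with $\ell=h$, gives a state $y=E_hy_h+z\in H^1(\O)$ with $N_{a,h}(z)\lesssim\delta$. In particular, $\|\omega^a\nabla_h(y-y_h)\|\lesssim\delta$.

It remains to bound $\delta$. Let $\epsilon$ and $K$ be as in Lemma \ref{local}(b), and let $K'\ge8K$. Cover $\O^{K'h}$ by discs $B(x,Kh)$ with centres in this set and bounded overlap. On each of them take for $\xi$ the mean of $\nabla y$ over $B(x,4Kh)$. Poincar\'e's inequality and \eqref{H2} give
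\begin{align*}
\|\omega^a\eta(y_h)\|_{\O^{K'h}}&\le C\epsilon\delta+CKh\|\omega^aD^2y\|_{\O^{K'h/2}}\\
&\le C\epsilon\delta+CK\|\omega^{a-1}\nabla y\|_{\O^{K'h/4}}\\
&\le C(\epsilon+K/K')\,\delta+CK\|\omega^{a-1}\nabla_hy_h\| ,
\end{align*}
with $C$ independent of $\epsilon$, $K$ and $K'$. The strip $\O_{K'h}$ contributes at most $C_{K'}\|\nabla_hy_h\|$ to $\delta$. Choose first $\epsilon$ small and then $K'$ large. By \eqref{wyh}, $\delta\lesssim h^{s-1/2}$. With $u=y|_\Gamma$, the estimates \eqref{P} follow from \eqref{enrich} and \eqref{Ntrace}.
\end{proof}

\begin{theorem}\label{main}
Let $\beta\le2s$ and $\beta<\frac{2-q}{3-q}$. Then every discrete optimal control satisfies
\[
|\bar j_h-\bar j|+\err(\bar u_h)^2\le Ch^\beta .
\]
The choice $\beta=2s$ is allowed if $q>2-\sqrt2$. In that case, if zero is not an optimal control,
\[
c\,h^{\frac{1-q}{2-q}}\le\err(\bar u_h)\le C\,h^{\frac{1-q}{2-q}}\qquad\text{for all small }h .
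\]
\end{theorem}
\begin{proof}
We have $\frac{2-q}{3-q}=\frac1{2-s}$, and this number exceeds $2s$ exactly when $q>2-\sqrt2$. We may assume that $\beta\ge s$. Then $p:=(1-\beta)/(1-s)$ lies in $[q,1]$, and $p(2-s)>1$. Choose $a\in[1,\frac32-s)$ with $p(a+\frac12)>1$. Since $b$ is both Lipschitz and $q$-H\"older continuous, it is $p$-H\"older continuous.

We claim that both kinds of pairs in Lemma \ref{pair} satisfy
\begin{equation}\label{claim}
|j(u)-j_h(u_h)|\lesssim h^\beta .
\end{equation}
The tracking terms differ by $O(h^{s+1/2})$. Let $v\in\{u,u_h\}$ be the optimal member of the pair. By \eqref{Rh} and \eqref{P},
\[
|u|_0^2-|u_h|_0^2=2\langle v^\flat,u-u_h\rangle+O(h^{2s}).
\]

We now lift $v^\flat$. For $t_k=2^{-k}\ge h$, choose $\phi_k\in X$ with $\partial_n\phi_k=Q_kv$ and $\|\phi_k\|_{H^2(\O)}\lesssim t_k^{s-1/2}$. By \eqref{strip}, $\|\nabla\phi_k\|_{\O_t}\lesssim t^{1/2}t_k^s$ for $t\le t_k$, and $\|\phi_k\|_{\O_{t_k}}\lesssim t_k^{s+3/2}$. Multiply $\phi_k$ by a smooth cut-off function that equals one near $\Gamma$ and vanishes outside $\O_{t_k}$. The $H^2$ bound is preserved, and the gradient bound then holds for all $t$. The sum $\phi=\sum_k\phi_k$ satisfies
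\[
\partial_n\phi=v^\flat,\qquad\|\phi\|_{H^2(\O)}\lesssim h^{s-1/2},\qquad\|\nabla\phi\|_{\O_t}\lesssim t^{1/2}\quad(t>0).
\]
By \eqref{uw}, Lemma \ref{basic}(b) and \eqref{P},
\[
\langle v^\flat,u-u_h\rangle=-(b(\nabla y)-b(\nabla_hy_h),\nabla\phi)+O(h^{2s}).
\]

Split $\O$ into the strips $\Sigma_t=\{t<\rho<2t\}$, $t\in2^{\mathbb Z}h$, and put $e_t=t^{-1/2}\|\nabla_h(y-y_h)\|_{\Sigma_t}$. By H\"older's inequality, $\Sigma_t$ contributes at most $Ct\min\{e_t^q,e_t^p\}$ to the last inner product. From \eqref{P},
\[
e_t\lesssim h^s/t\quad(t<h),\qquad e_t\lesssim h^{s-1}(h/t)^{a+1/2}\quad(t\ge h).
\]
Therefore
\[
\sum_{t<h}t\,e_t^q\lesssim h^{1-q(1-s)}=h^{2s},\qquad\sum_{t\ge h}t\,e_t^p\lesssim h^{1-p(1-s)}=h^\beta .
\]
This proves \eqref{claim}.

The first kind of pair gives $\bar j_h\le\bar j+Ch^\beta$. The second gives a control $u$ with $|u-\bar u_h|_0\lesssim h^s$ and
\[
\bar j\le j(u)\le\bar j_h+Ch^\beta\le\bar j+Ch^\beta .
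\]
The upper bounds follow. The lower bound is Theorem \ref{lower}.
\end{proof}

\begin{remark}
For $q\le2-\sqrt2$ there is a gap between Theorems \ref{lower} and \ref{main}, and we do not know the exact order of $\bar u_h$. The order $s$ in the size of the control mesh is nevertheless attained for every $q$. Let $v_H$ be the piecewise constant average of $\bar u_h$ on a quasi-uniform partition of $\Gamma$ of size $H\ge h^{2/3}$. By \eqref{Rh}, $|\bar u_h-v_H|_0\lesssim H^s$. The function $\err$ is $1$-Lipschitz, and $\beta=4s/3$ is allowed in Theorem \ref{main}. Hence $\err(v_H)\lesssim H^s$.
\end{remark}

\begin{remark}
By Theorems \ref{opt} and \ref{main}, the $L_2(\Gamma)$ distance from $\bar u_h$ to the set of optimal controls tends to zero. If $j-\bar j$ grows quadratically away from that set, this distance is equivalent to $\err(\bar u_h)$. We have neither assumed nor proved such a growth condition. Control constraints are not covered, because the corrections of Theorem \ref{corr} need not respect them. The restriction to two dimensions enters through Lemma \ref{local}(a).
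\end{remark}

\begin{thebibliography}{99}
\bibitem{ALV} M. Akman, J. Lewis and A. Vogel, On a theorem of Wolff revisited, arXiv:2002.04677.
\bibitem{AM} G. Alessandrini and R. Magnanini, Elliptic equations in divergence form, geometric critical points of solutions, and Stekloff eigenfunctions, SIAM J. Math. Anal. 25 (1994), 1259--1268.
\bibitem{AMPR} T. Apel, M. Mateos, J. Pfefferer and A. R\"osch, Error estimates for Dirichlet control problems in polygonal domains, arXiv:1704.08843.
\bibitem{AIM} K. Astala, T. Iwaniec and G. Martin, \emph{Elliptic Partial Differential Equations and Quasiconformal Mappings in the Plane}, Princeton University Press, 2009.
\bibitem{BN} L. Bers and L. Nirenberg, On a representation theorem for linear elliptic systems with discontinuous coefficients and its applications, in \emph{Convegno Internazionale sulle Equazioni Lineari alle Derivate Parziali}, Cremonese, Rome, 1955, 111--140.
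\bibitem{BS} S. C. Brenner and L. R. Scott, \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, 2008.
\bibitem{CR} E. Casas and J.-P. Raymond, Error estimates for the numerical approximation of Dirichlet boundary control for semilinear elliptic equations, SIAM J. Control Optim. 45 (2006), 1586--1611.
\bibitem{CG} S. Chowdhury and D. Garg, Non-conforming finite element method for constrained Dirichlet boundary control problem, arXiv:2402.06507.
\bibitem{CS} S. Chowdhury and Shallu, Crouzeix-Raviart finite element approximation of Dirichlet boundary control problems with piecewise constant controls, arXiv:2604.17315.
\bibitem{CNR} C. Clason, V. H. Nhu and A. R\"osch, Numerical analysis of a nonsmooth quasilinear elliptic control problem: II. Finite element discretization and error estimates, arXiv:2303.03060.
\bibitem{CRa} M. Crouzeix and P.-A. Raviart, Conforming and nonconforming finite element methods for solving the stationary Stokes equations I, RAIRO 7 (1973), 33--75.
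\bibitem{GY} W. Gong and N. Yan, Mixed finite element method for Dirichlet boundary control problem governed by elliptic PDEs, SIAM J. Control Optim. 49 (2011), 984--1014.
\bibitem{Gr} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{Lewis} J. L. Lewis, Note on a theorem of Wolff, in \emph{Holomorphic Functions and Moduli I}, Springer, 1988, 93--100.
\bibitem{LMW} J. G. Llorente, J. J. Manfredi and J.-M. Wu, $p$-harmonic measure is not additive on null sets, Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) 4 (2005), 357--373.
\bibitem{MMP} M. Marcus, V. J. Mizel and Y. Pinchover, On the best constant for Hardy's inequality in $\mathbb R^n$, Trans. Amer. Math. Soc. 350 (1998), 3237--3255.
\bibitem{MRV} S. May, R. Rannacher and B. Vexler, Error analysis for a finite element approximation of elliptic Dirichlet boundary control problems, SIAM J. Control Optim. 51 (2013), 2585--2611.
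\bibitem{Mu} F. Murat, Compacit\'e par compensation, Ann. Sc. Norm. Super. Pisa Cl. Sci. (4) 5 (1978), 489--507.
\bibitem{PV} J. Pfefferer and B. Vexler, Numerical analysis for Dirichlet optimal control problems on convex polyhedral domains, arXiv:2401.02399.
\bibitem{PW} J. Pfefferer and M. Winkler, Finite element error estimates for normal derivatives on boundary concentrated meshes, arXiv:1804.05723.
\bibitem{Wolff} T. H. Wolff, Gap series constructions for the $p$-Laplacian, J. Anal. Math. 102 (2007), 371--394.
\end{thebibliography}
\end{document}
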